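# Efficient Inference for Ranking Scores via the Quotient Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for leaderboards of large language models (LLMs) can be built on the main theorem of Frauen et al. (2026). It gives the efficient influence function of *generalized average ranking scores (GARS)* and shows that a cross-fitted estimator is asymptotically normal and efficient. We give a short proof by writing GARS through a *scale-invariant function of one fully observed regression*. This has three consequences: (i) The inverse propensity weights come from the quotient rule. (ii) The pathwise derivative is an ordinary derivative along a line in Euclidean space. (iii) A single moment bound controls the estimation error. We prove all assertions of the theorem in the nonparametric model. Our assumptions are the original ones, including two that the original proof uses without listing them. We also show that the efficiency assertion can fail if joint independence of labels and selection is imposed as a model restriction.

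## 1 Introduction

LLMs are often ranked from pairwise comparisons, of which only a few are observed for each prompt. Frauen et al. (2026) treat Borda scores, Bradley–Terry projections and rank centrality as instances of one target, $\theta=\mathbb E[F(\mu(X))]$. Here $\mu(X)$ collects the preference probabilities for prompt $X$. Their Theorem 5.1 identifies the efficient influence function (EIF) of $\theta$ and an estimator that attains the efficiency bound.

Their proof treats this as a missing-data problem, which requires three pieces of **machinery**: ***(i)*** a factorization of the likelihood and its score, leading to an inverse-weighting identity for the derivative of $\mu$; ***(ii)*** an argument about the tangent space of the selection mechanism; and ***(iii)*** an expansion of the estimator, in which the bias is split into three terms and the empirical process term is referred to the literature.

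Our proof starts from the observation that each preference probability is a *ratio* of two regressions whose responses are always observed. Reweighting the distribution changes both regressions linearly, up to a common normalizing factor. That factor cancels in the ratio, and what remains is finite-dimensional calculus.

Our **contributions** are: (i) We give a short, self-contained proof of the theorem. Beyond elementary probability and calculus, it uses only the central limit theorem and the textbook characterization of efficiency. (ii) We clarify the scope of the statement through three counterexamples, which the proof itself does not need.

## 2 Related work

Three lines of work are relevant.

**Deriving influence functions.** The shortest general route we know is the one reviewed by Kennedy (2022). One finds a candidate by treating the data as discrete and applying differentiation rules. One then verifies a von Mises expansion and checks that its remainder has zero derivative along submodels. Luedtke (2024) develops a rigorous chain rule for Hilbert-valued primitives, each of which needs its own differentiability proof. Chen et al. (2026) deduce pathwise differentiability from Neyman orthogonality, given differentiability of the nuisances and the estimating function in normed spaces. In contrast, our derivation needs *no* candidate, remainder or function-space derivative. The elementary calculation is already a proof for arbitrary $X$.

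**Regression functionals and debiased machine learning.** Our ingredients have classical precedents. Hahn (1998) estimates treatment effects through ratios of regressions, and Newey (1994) shows that a regression enters an influence function as a derivative times a residual. Linear tilts are standard (van der Vaart, 1998), as is conditioning on the training folds (Chernozhukov et al., 2018). The simplification comes from combining the ratio form with its scale invariance, and from using the same representation for the target and the estimator.

**Several missing variables.** It is known that one partially observed variable can carry information about another (Robins & Rotnitzky, 1995; Chaudhuri & Guilkey, 2016). Proposition 5.2(b) is an instance of this phenomenon for rankings.

## 3 Problem setting

**Setting.** There are $K$ items and $C$ preference categories. The index $e$ ranges over ordered pairs $(j,k)$ with $j\ne k$. Each context $X$ comes with selection indicators $S_e\in\{0,1\}$ and one-hot labels $Y_e\in\{0,1\}^C$. We observe $O=(X,S,\widetilde Y)\sim\mathbb P$, where $\widetilde Y_e=S_eY_e$.

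**Nuisance functions.** Let

$$\pi_e(x)=\mathbb P(S_e=1\mid X=x)>0,\qquad \mu_e(x)=\mathbb E[Y_e\mid X=x,S_e=1].$$

Under the missing-at-random assumption $Y\perp S\mid X$, we have $\mu_e(X)=\mathbb E[Y_e\mid X]$. We usually omit the argument $X$.

**Target.** Given a known map $F$ from the cube $[0,1]^{K(K-1)C}$ to $\mathbb R^d$, the GARS is $\theta=\mathbb E[F(\mu)]$. We write $J_e\in\mathbb R^{d\times C}$ for the Jacobian of $F$ with respect to block $e$.

**Model.** Frauen et al. (2026, App. F.3) describe their model as unrestricted. Accordingly, let $\mathcal M$ contain all laws of $O$ for which $\pi$ is positive, $\mu$ takes values in the smoothness region $U$ of $F$ (Appendix A.1), and $\theta$ exists. Section 5.2 treats the smaller model in which $Y\perp S\mid X$ is imposed as a restriction.

## 4 GARS through a fully observed regression

### 4.1 Motivation

Each $\mu_e$ is a regression on a different, randomly selected subpopulation. However, $\mu_e=\mathbb E[\widetilde Y_e\mid X]/\mathbb E[S_e\mid X]$, and both responses on the right are always observed. We therefore make the division part of the ranking function.

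### 4.2 Formulation

Define

$$W=(S_e,\widetilde Y_e)_e,\qquad \nu=\mathbb E[W\mid X]=(\pi_e,\pi_e\mu_e)_e,\qquad G\big((p_e,z_e)_e\big)=F\big((z_e/p_e)_e\big).$$

Then $\theta=\mathbb E[G(\nu)]$, and $G$ is *scale invariant*: $G(\lambda v)=G(v)$ for $\lambda>0$. At $v=(p_e,p_em_e)_e$ and in direction $w=(s_e,y_e)_e$, the quotient rule gives

$$G'(v)\,w=\sum_e\frac1{p_e}\,J_e(m)\,(y_e-s_em_e),\qquad\text{so that}\qquad G'(v)\,v=0. \tag{1}$$

## 5 Efficient statistical inference

### 5.1 Main result

**Theorem 5.1** (Frauen et al., 2026). *Under (A2) and (A3) of Appendix A.1, the EIF of $\theta$ in $\mathcal M$ is*

$$\phi(O)=F(\mu)-\theta+\sum_e\frac{S_e}{\pi_e}\,J_e(\mu)\,(Y_e-\mu_e). \tag{2}$$

*Under all assumptions of Appendix A.1, the cross-fitted estimator*

$$\hat\theta=\frac1n\sum_{i=1}^n\Big[F(\hat\mu(X_i))+\sum_e\frac{S_{i,e}}{\hat\pi_e(X_i)}\,J_e(\hat\mu(X_i))\,\big(Y_{i,e}-\hat\mu_e(X_i)\big)\Big] \tag{3}$$

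*is asymptotically efficient, and $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N_d(0,\Sigma)$ with $\Sigma=\mathbb E[\phi\phi^\top]$.*

*Proof.* The proof is in Appendix A.2. ∎

**Interpretation.** Put $\hat\nu=(\hat\pi_e,\hat\pi_e\hat\mu_e)_e$. By Eq. (1), the two formulas of the theorem read

$$\phi+\theta=G(\nu)+G'(\nu)W,\qquad \hat\theta=\frac1n\sum_{i=1}^n\big[G(\hat\nu(X_i))+G'(\hat\nu(X_i))W_i\big]. \tag{4}$$

Since $G'(v)v=0$, each summand is the *tangent plane* to $G$ at the fitted regression, evaluated at the observed response.

### 5.2 The role of the model

When several pairs can be labeled in one context, $Y\perp S\mid X$ constrains the law of $O$. Let $\mathcal M_\perp\subset\mathcal M$ consist of the laws compatible with it. Asymptotic normality does not depend on which model is used, but efficiency can.

**Proposition 5.2.** *Suppose $Y\perp S\mid X$.*

*(a) If the labels are mutually independent given $X$, or at most one pair is labeled per context, then Theorem 5.1 also holds in $\mathcal M_\perp$.*

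*(b) There is a law satisfying all assumptions at which $\phi$ is not the EIF in $\mathcal M_\perp$, and $\hat\theta$ is not efficient in that model.*

*Proof.* The proof is in Appendix B.1. ∎

**Interpretation.** Part (a) covers designs with one comparison per prompt, such as the Chatbot Arena data in Frauen et al. (2026). By part (b), the theorem in its full generality must be read in the nonparametric model.

## 6 Discussion

The ratio form replaces the missing-data calculations by Eq. (1). The derivative of $\theta$ then takes two lines, Eqs. (5) and (6). The bias and the sampling fluctuation of the estimator are bounded together in Eq. (9), under the original pair-by-pair product rates.

**Limitations and future work.** As in the original theorem, $K$ is fixed and the estimated propensities are bounded away from zero. We do not construct an efficient estimator in $\mathcal M_\perp$ for dependent labels, which may matter when one rater judges several pairs.

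**Conclusion.** The EIF and the debiased estimator are tangent planes to the same scale-invariant function, and the theorem follows by comparing them.

## References

Chaudhuri, S. and Guilkey, D. K. GMM with multiple missing variables. *Journal of Applied Econometrics*, 31(4):678–706, 2016.

Chen, Y., Kennedy, E. H., and Balakrishnan, S. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Frauen, D., Deviyani, A., van der Schaar, M., and Feuerriegel, S. Nonparametric LLM evaluation from preference data. arXiv:2601.21816, 2026.

Hahn, J. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2):315–331, 1998.

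Kennedy, E. H. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

Luedtke, A. Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675, 2024.

Luedtke, A. and Chung, I. One-step estimation of differentiable Hilbert-valued parameters. *Annals of Statistics*, 52(4), 2024.

Newey, W. K. The asymptotic variance of semiparametric estimators. *Econometrica*, 62(6):1349–1382, 1994.

Robins, J. M. and Rotnitzky, A. Semiparametric efficiency in multivariate regression models with missing data. *Journal of the American Statistical Association*, 90(429):122–129, 1995.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Theoretical results

### A.1 Setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm with fitted functions held fixed. The symbol $\lesssim$ hides constants that do not depend on $n$, $x$ or the data. Put $\delta=\hat\mu-\mu$ and $\varepsilon=\hat\pi-\pi$.

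**Assumptions.** The following are from Frauen et al. (2026, App. B.1).

- **(A1)** The observations $O_1,\dots,O_n$ are i.i.d. with law $\mathbb P$.
- **(A2)** $F$ is differentiable on a relatively open subset $U$ of the cube that contains the range of $\mu$. Each $J_e$ is Lipschitz on $U$, and hence bounded there.
- **(A3)** $\mathbb E|\phi|^2<\infty$.
- **(A4)** The sample is split into a fixed number of folds. For each fold, $\hat\mu$ and $\hat\pi$ are fitted on the other folds and have entries in $[0,1]$. For some $c>0$, we have $\inf_{x,e}\hat\pi_e(x)\ge c$ with probability tending to one, and
$$\|\delta\|^2+\sum_e\|\delta_e\|\,\|\varepsilon_e\|=o_p(n^{-1/2}).$$

The original proof uses two further conditions implicitly, the first in its cross-fitting step and the second in its Taylor expansion. Neither can simply be omitted (Appendix B.2).

- **(I1)** $\|\varepsilon\|=o_p(1)$.
- **(I2)** With probability tending to one, the segment from $\mu(x)$ to $\hat\mu(x)$ lies in $U$ for all $x$.

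Together, (A4) and (I1) imply $\pi_e\ge c$ almost surely, because $\|(c-\pi_e)_+\|\le\|\varepsilon_e\|$ whenever $\hat\pi_e\ge c$.

**Submodels.** For bounded $g$ with mean zero, $d\mathbb P_t=(1+tg)\,d\mathbb P$ is a regular submodel with score $g$. To keep it inside $\mathcal M$, let $A_r$ be the set of $x$ such that $U$ contains every point of the cube within distance $r$ of $\mu(x)$. Call $g$ *admissible* if it is also constant on $\{X\notin A_r\}$ for some $r>0$.

Admissible scores form a dense subspace of the space $L^2_0(\mathbb P)$ of centered square-integrable functions. Indeed, the sets $A_r$ exhaust all contexts as $r\downarrow0$, so any $g\in L_0^2(\mathbb P)$ is approximated by centering $g\,\mathbf 1\{|g|\le1/r,\ X\in A_r\}$.

**Efficiency.** We use the standard notions (van der Vaart, 1998, Sec. 25.3). Given submodels whose scores form a linear space, the EIF is the function $\phi$ that satisfies $\partial_t\theta(\mathbb P_t)|_{t=0}=\mathbb E[g\phi]$ along them and has its coordinates in the closure of that space. An estimator is asymptotically efficient if it is regular with limit law $\mathcal N_d(0,\mathbb E[\phi\phi^\top])$. By Lemma 25.23 there, this is equivalent to being asymptotically linear with influence function $\phi$.

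### A.2 Proof of Theorem 5.1

**Step 1: The influence function.** Let $g$ be admissible and put $h=\mathbb E[gW\mid X]$. By Bayes' rule, the regression of $W$ on $X$ under $\mathbb P_t$ is $\nu+th$ divided by the positive scalar $\mathbb E[1+tg\mid X]$. By scale invariance,

$$\theta(\mathbb P_t)=\mathbb E\big[(1+tg)\,G(\nu+th)\big]. \tag{5}$$

Differentiating, and using Eq. (4) and $\mathbb Eg=0$, we obtain

$$\partial_t\theta(\mathbb P_t)\big|_{t=0}=\mathbb E\big[g\,G(\nu)+G'(\nu)h\big]=\mathbb E\big[g\,\{G(\nu)+G'(\nu)W\}\big]=\mathbb E[g\phi]. \tag{6}$$

To justify the differentiation, note that $W\ge0$. Each coordinate of $\nu+th$ is therefore that of $\nu$ times a factor within $|t|\sup|g|$ of one. So the ratios at which $F$ is evaluated move by $O(t)$, uniformly in $x$, and they do not move at all outside $A_r$. For small $t$, they stay in a ball around $\mu(x)$ inside $U$, where the Jacobian is bounded. Hence $G(\nu+th)-G(\nu)=O(t)$ uniformly, $\mathbb P_t\in\mathcal M$, and dominated convergence applies.

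Finally, $\mathbb E\phi=0$ because $G'(\nu)\nu=0$. By (A3), the coordinates of $\phi$ lie in $L^2_0(\mathbb P)$, which is the closure of the admissible scores. Thus $\phi$ is the EIF.

**Step 2: The estimator.** Fix a fold $I$ and condition on the other folds. We may assume that $\hat\pi\ge c$ and that the segments in (I2) lie in $U$, since this event is determined by those folds and has probability tending to one. As $G'(\nu)\nu=0$, a summand of $\hat\theta$ in Eq. (4) differs from $\phi+\theta$ by

$$D=b+\Lambda\,(W-\nu),\qquad b=G(\hat\nu)-G(\nu)+G'(\hat\nu)\nu,\qquad \Lambda=G'(\hat\nu)-G'(\nu), \tag{7}$$

where $b$ and $\Lambda$ are functions of $X$. By the fundamental theorem of calculus and Eq. (1),

$$b=\sum_e\Big[\int_0^1J_e(\mu+u\delta)\,du-\frac{\pi_e}{\hat\pi_e}\,J_e(\hat\mu)\Big]\delta_e .$$

The two terms in the bracket are within $O(|\delta|)$ and $O(|\varepsilon_e|)$ of $J_e(\hat\mu)$, respectively. Moreover, the coefficients in Eq. (1) are Lipschitz in $(m,p)$ for $m\in U$ and $p_e\ge c$. Therefore

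$$|b|\lesssim|\delta|^2+\sum_e|\delta_e|\,|\varepsilon_e|,\qquad |\Lambda|\lesssim|\delta|+|\varepsilon|. \tag{8}$$

Within the fold, the terms $\Lambda(W-\nu)$ are independent and centered, and $W-\nu$ is bounded. Cauchy–Schwarz, (A4) and (I1) now give

$$\mathbb E\Big[\,\Big|\frac1{\sqrt n}\sum_{i\in I}D_i\Big|\ \Big|\ \text{other folds}\Big]\lesssim\sqrt n\Big(\|\delta\|^2+\sum_e\|\delta_e\|\,\|\varepsilon_e\|\Big)+\|\delta\|+\|\varepsilon\|=o_p(1). \tag{9}$$

By Markov's inequality, the conditional probability that this normalized sum exceeds any fixed positive threshold is $o_p(1)$. By bounded convergence, the unconditional probability tends to zero.

**Step 3: Normality and efficiency.** Summing over the folds yields

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_p(1).$$

The central limit theorem gives the limit $\mathcal N_d(0,\Sigma)$. Since $\phi$ is the EIF, $\hat\theta$ is efficient. ∎

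## B Additional results on the scope of the theorem

Nothing in this appendix is used in the proof of Theorem 5.1.

### B.1 Proof of Proposition 5.2

**Part (a).** If at most one pair is labeled, replacing the law of $Y$ given $X$ by the product of its marginals leaves $\mathbb P$ unchanged. So it suffices to treat conditionally independent labels.

Multiply the law of $(X,S,Y)$ by $1+t\gamma(X,Y)$, with $\gamma$ bounded and centered. This preserves $Y\perp S\mid X$ and multiplies the law of $O$ by $1+t\,\mathbb E[\gamma\mid O]$. Given $a\in\mathbb R^d$, let $B_r=A_r\cap\{|F(\mu)|\le1/r,\ \min_e\pi_e\ge r\}$, and let $\gamma$ be the centered version of

$$\mathbf 1_{B_r}(X)\;a^\top\Big[F(\mu)-\theta+\sum_e\frac1{\pi_e}J_e(\mu)(Y_e-\mu_e)\Big].$$

By independence, unobserved residuals have mean zero given $O$. Hence $\mathbb E[\gamma\mid O]$ is the centered version of $\mathbf 1_{B_r}a^\top\phi$. This is an admissible score of a submodel of $\mathcal M_\perp$, and it tends to $a^\top\phi$ in $L^2(\mathbb P)$ as $r\downarrow0$. Together with Eq. (6), this shows that $\phi$ is the EIF in $\mathcal M_\perp$. Steps 2 and 3 are unchanged.

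**Part (b).** Take $K=C=2$, constant $X$, and the Borda score $F=(\mu_{121}+\mu_{212})/2$. Let $Z=Y_{121}-\frac12$ and $Z'=Y_{212}-\frac12$ have mean zero and correlation $\rho\in(0,1)$. Let $S_{12}$ and $S_{21}$ be independent fair coins, independent of the labels. All assumptions hold with exact nuisances, and $\phi=S_{12}Z+S_{21}Z'$.

The contrast

$$\Delta(Q)=\mathbb E_Q[Z\mid S_{12}=1,S_{21}=1]-\mathbb E_Q[Z\mid S_{12}=1,S_{21}=0]$$

vanishes for all $Q\in\mathcal M_\perp$ near $\mathbb P$. Its empirical version has influence function $4\xi$, where $\xi=S_{12}(2S_{21}-1)Z$.

Evaluate $\theta-\frac\rho8\Delta$ at the empirical law. This estimator is a smooth function of finitely many cell frequencies. By the delta method, it is regular for $\theta$ in $\mathcal M_\perp$, with influence function $\phi-\frac\rho2\xi$. Since $\mathbb E\xi^2=1/8$ and $\mathbb E[\phi\xi]=\rho/16$, its asymptotic variance is $\Sigma-\rho^2/32<\Sigma$. ∎

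Both $\phi$ and $\phi-\frac\rho2\xi$ are orthogonal to all scores of the selection mechanism. That orthogonality, which the original proof checks, therefore does not suffice for efficiency in $\mathcal M_\perp$.

### B.2 The two implicit conditions

In both examples, $C=2$, $\mu_{121}\equiv\frac12$, the nuisances of all other pairs are known, and (A1)–(A4) hold.

**Omitting (I1).** Take $F=\mu_{121}$, $\pi_{12}\equiv\frac12$, $\hat\mu=\mu$ and $\hat\pi_{12}\equiv1$. Then $\hat\theta$ has asymptotic variance $1/8$, whereas $\Sigma=1/2$.

**Omitting (I2).** Take $F=\operatorname{logit}\mu_{121}$, the building block of the Bradley–Terry score. Let $X$ be uniform on $[0,1]$ and $\hat\pi=\pi\equiv1$. Set $\hat\mu_{121}=1/n$ on $[0,n^{-2/3}]$, with no error elsewhere, so that $\|\delta\|^2=O(n^{-2/3})$. About $n^{1/3}/2$ summands of Eq. (3) equal $n-\log(n-1)$, and all others are at least $-\log n-2$. Hence $\hat\theta\to\infty$ in probability.

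Condition (I2) enters our proof only through Eq. (8). It can be dropped if $F$ has a bounded Jacobian on the whole cube and $U$ contains the closure of the range of $\mu$. In that case the segment lies in $U$ whenever $|\delta|$ is below a fixed radius. Otherwise Eq. (8) holds because $b$ and $\Lambda$ are bounded.

### B.3 Arbitrary regular submodels

The admissible scores already generate the largest possible tangent space. Eq. (6) also extends to every submodel of $\mathcal M$ that is differentiable in quadratic mean, provided $\pi\ge c$ and $F$ is Lipschitz on $U$. The latter follows from (A2) if $U$ is convex. We use an approximation argument in the manner of Luedtke & Chung (2024) and Chen et al. (2026).

Let $Q,Q'\in\mathcal M$, with propensities at least $c/2$ under $Q$. Let $q,q'$ be the densities of $X$ with respect to a common measure. Write $v=q\nu_Q=(p_e,z_e)_e$, and define $v'$ likewise. The identity

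$$p_e(\mu_{Q,e}-\mu_{Q',e})=z_e-z_e'-(p_e-p_e')\,\mu_{Q',e}$$

gives $q\,|\mu_Q-\mu_{Q'}|\lesssim|v-v'|$. Hence $|qF(\mu_Q)-q'F(\mu_{Q'})|\lesssim|v-v'|+|q-q'|$. As $W$ is bounded, integration yields $|\theta(Q)-\theta(Q')|\lesssim\|Q-Q'\|_{\mathrm{TV}}$.

If $Q_t$ is differentiable in quadratic mean at $Q_0=\mathbb P$ with score $s$, Cauchy–Schwarz gives $\|Q_t-(1+ts)\mathbb P\|_{\mathrm{TV}}=o(t)$. Comparing $Q_t$ with $(1+tg)\mathbb P$ for admissible $g$, Eq. (6) implies

$$\limsup_{t\to0}\Big|\frac{\theta(Q_t)-\theta}{t}-\mathbb E[g\phi]\Big|\lesssim\|s-g\|,$$

with a constant that does not depend on $g$. Letting $g\to s$ in $L^2(\mathbb P)$ shows that the derivative equals $\mathbb E[s\phi]$. ∎
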